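# Intractability of Multistage Stochastic Self-Scheduling for a Fixed Ramp-Limited Generator with Quadratic Fuel Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

A producer who self-schedules a generator against correlated real-time prices faces a scenario tree that grows exponentially with the number of periods $T$. Strong formulations help to solve the problem on a given tree, but do not tell us whether a large tree is needed. In this paper, we prove that it is needed in the worst case. Fix any generator with a strictly convex quadratic fuel cost, no separate no-load cost, a positive minimum output, equal ramp rates $V$, an operating range wider than $2V$, and a minimum-down time of at least two periods. We show that bounded, possibly negative, prices alone can make this generator play any finite reachability game against nature, with polynomial overhead in the number of states and stages. It follows that every algorithm that estimates the optimal expected profit within $T^{-26}$ must inspect $2^{\Omega(T^{1/3}/\log T)}$ nodes of some tree. For each fixed $\gamma\in(0,1]$ and large $T$, even an error of $T^{1-\gamma}$ requires $2^{T^{\gamma/100}}$ nodes. The same bounds hold for near-optimal online scheduling. When the generator data are rational and the conditional price distributions are given by a circuit, approximation within $T^{1-\gamma}$ is PSPACE-hard.

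*Key words:* stochastic integer programming; sample complexity; self-scheduling unit commitment

## 1 Introduction

A self-scheduling producer chooses the status and the output of its generator in each period and accepts the real-time price. These decisions are linked over time by ramp limits and minimum-up/down times. Prices are also linked over time, so a good decision may depend on the whole price history.

Pan and Guan [10] formulated this problem on a scenario tree. To cope with the curse of dimensionality, they derived convex hulls for short horizons and cross-scenario facets for general trees. For piecewise linear costs, dynamic programs and integral extended formulations on a given tree appear in [6]. For a single scenario, the problem with convex quadratic cost is solvable in polynomial time [5]. The stochastic methods all take the tree as input, and the tree is generally exponential in $T$.

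Whether such growth can be avoided is an old question in stochastic programming. Shapiro and Nemirovski [15] gave sample bounds that are exponential in the number of stages and argued that generic multistage problems are intractable. Reaiche [12] proved a lower bound of this kind for sample average approximation. A lower bound for all algorithms is known for Markov decision processes in which actions steer among exponentially many states [7]. PSPACE-hardness is known for games against nature [11] and for multistage programs with decision-dependent probabilities [4]; see [3] for further hardness results. None of these results applies to one generator, which has a single bounded output, constant data, and no influence on prices.

Recent work also shows that a huge tree need not make a problem hard. Under arbitrary correlations and at fixed accuracy, optimal stopping can be solved with polynomially many simulations [2]. Normalized online packing problems with sparse columns can be solved with a number of simulations per decision that does not depend on $T$ [1]. One could therefore hope that a single generator can be scheduled with effort polynomial in $T$ and the inverse accuracy.

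In this paper, we rule this out for every generator that satisfies Assumption 1 below. The assumption asks mainly for a strictly convex quadratic cost, a range wider than two ramps, and a minimum-down time of at least two. Our contributions are as follows.

1. We show that prices can make a fixed generator play an arbitrary finite game against nature (Theorem 1). The state of the game is stored in the low-order digits of the output and is changed by shutting down and restarting.

2. We prove unconditional lower bounds of the form $2^{T^{\Omega(1)}}$ on the number of tree nodes that any algorithm must inspect to reach a per-period error of $T^{-\gamma}$ (Theorem 2). They apply to every combination of sampling, scenario reduction, decomposition and cutting planes.

3. We prove that the same accuracy is PSPACE-hard to reach when the price model is fully known (Theorem 3). Both results carry over to the mixed-integer linear model of [10] with at least $T^{\gamma}$ cost segments (Corollary 1).

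The hard games come from known ideas, namely secret sharing [13] and interactive proofs [8, 14, 16]. The main new step is to realize them inside one generator.

Section 2 states the model. Sections 3, 4 and 5 construct the prices for one period, for one cycle of periods, and for the whole tree. Section 6 derives the lower bounds, and Section 7 concludes. The longer proofs are in the E-companion.

## 2 Notation and Formulation

We use the model of [10]. A finite scenario tree has $T$ periods. Node $i$ has parent $i^-$, probability $p_i$ and price $q_i$. The set $\mathcal H_r(i)$ consists of $i$ and its descendants at most $r-1$ periods later. The variables $x_i,y_i,u_i,v_i$ are the output and the online, start-up and shut-down indicators. The optimal expected profit is

$$
\begin{aligned}
\mathrm{OPT}=\max\ &\sum_i p_i\big(q_ix_i-\bar Uu_i-\underline Uv_i-f(x_i)\big)\\
\text{s.t. }\ &u_i=(y_i-y_{i^-})^+,\qquad v_i=(y_{i^-}-y_i)^+,\\
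&u_i\le y_k\ \ (k\in\mathcal H_L(i)),\qquad v_i\le 1-y_k\ \ (k\in\mathcal H_\ell(i)),\\
&\underline Cy_i\le x_i\le \overline Cy_i,\qquad y_i\in\{0,1\},\\
&|x_i-x_{i^-}|\le V\quad\text{if } y_i=y_{i^-}=1 .
\end{aligned}\tag{1}
$$

At the root, $u=v=0$ and the status is free.

**Assumption 1** *The generator satisfies $\underline C>0$, $V>0$, $\overline C-\underline C-2V>0$ and $\ell\ge2$, and $f(x)=a_2x^2+a_1x+a_0$ with $a_2>0$. The minimum-up time $L\ge1$ and the costs $\bar U,\underline U\ge0$ are arbitrary.*

The condition on the range is the short commitment interval case of [10]. All three generators in its self-scheduling experiments meet the physical conditions. We fix one generator satisfying Assumption 1. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on this generator.

An algorithm explores the tree by *queries*. It starts with the root. A query names a node already seen and returns all its children, with their prices and conditional probabilities. Drawing one conditional sample path takes at most $T$ queries, so our bounds also apply to simulation.

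We scale money so that $a_2=1$ and drop $a_0$. We call $z=(q-a_1)/2$ the *target* of a node and put $S=\bar U+\underline U$. The *cost* along a scenario is

$$\sum_{t=1}^T\big(x_t^2-2z_tx_t+Sv_t\big)-\bar U(1-y_T).\tag{2}$$

Since $u_t-v_t=y_t-y_{t-1}$, the profit is at most the negative of the cost, with equality if $y_1=1$.

## 3 Shaping the One-period Cost

Fix $d>0$, rational if the data are rational, with

$$d\le\min\Big\{\frac{\overline C-\underline C-2V}{2},\ \frac{\underline C}{3},\ \frac{V^2}{(L+12)\overline C}\Big\}.\tag{3}$$

Define three output levels $H=\overline C-d$, $M=H-V$ and $B=H-2V$. A *base path* is a sequence $b_t\in\{B,M,H\}$ with $b_t-b_{t-1}=\sigma_tV$ and $\sigma_t\in\{1,-1\}$. We write $\xi_t=x_t-b_t$, so that $\xi_t=-b_t$ when the generator is offline. If it is online in periods $t-1$ and $t$, the ramp constraint reads

$$0\le\sigma_t(\xi_{t-1}-\xi_t)\le 2V.\tag{4}$$

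The *state* in a period consists of $x,y,v$ and the remaining minimum-up/down obligation.

We first create one concave kink. A *side branch* with parameter $|\zeta|\le d$ is a deterministic continuation after a period with base level $b$. Its own base path rises from $b$ to $H$ and then alternates between $M$ and $H$. It ends at $M$ after $\bar k\in\{L+3,L+4\}$ periods. The targets in these periods are

- $H+M/2$ at level $H$;
- $M/2$ at level $M$ entered from above;
- $M$ at level $M$ entered from below.

We add $\zeta/2$ to the target of period $\bar k$. The next $\ell$ periods have target $-Z$, and all later periods, at least one, have target $Z$. Here $Z$ is a sufficiently large constant. Let $\tau=0$ if $b=H$ and $\tau=1$ otherwise.

**Proposition 1** *From any state with output $b+\xi$, an optimal continuation on the side branch ends online at $\overline C$. Its cost is*

$$g+M\min\{0,\xi-\zeta\}-\tau M\xi+R,\tag{5}$$

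*where $g$ does not depend on the state. The remainder $R$ is $O(1)$, and is $O(1)$-Lipschitz in the online output when the rest of the state is fixed. If the generator is online and $|\xi|\le d$, then $R=O(\xi^2+\zeta^2)$.*

*Proof:* See E-companion A.1. ∎

We now combine many kinks. Let $N\geq1$ be an integer and $c_0$ a sufficiently small positive rational constant. Put

$$\kappa=c_0N^{-5},\qquad s=\kappa^2,\qquad\lambda=\kappa^3,\qquad\delta=\lambda s=\kappa^5.\tag{6}$$

Consider a *main line* of nodes that follows a base path, within a horizon of length $O(N)$. Give each period $t$ a nonempty set $P_t$ of integers in $[-2N,2N]$, called *lanes*, and define

$$D_t(\xi)=\min_{i\in P_t}(\xi-is)^2 .$$

**Proposition 2** *Let numbers $\theta_t=O(1)$ be given. We can attach side branches to the main line and choose targets $z_t=O(1)$ so that the main line is completed with probability at least $1/2$, and period $t$ together with its optimally continued side branches contributes*

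$$\alpha_t+D_t(\xi_t)+\theta_t\xi_t+Sv_t+\psi_t\tag{7}$$

*to the expected cost. Here $\alpha_t=O(1)$ does not depend on the decisions, and $\psi_t$ is a function of the state that does not depend on the $\theta$'s. Moreover:*

*(a) $\psi_t$ and $D_t(\xi_t)-\xi_t^2$ are $O(N^2s)$ and are $O(N^2s)$-Lipschitz in the online output;*

*(b) if the generator is online and $|\xi_t|\le d$, then $\psi_t=O\big(N^2s\,(\xi_t^2+N^2s^2)\big)$.*

*Proof:* See E-companion A.2. ∎

Thus rare price events turn the convex fuel cost into an expected cost with one well at each lane.

## 4 Shaping the One-cycle Cost

### 4.1 Three Tied Schedules

Fix an odd integer $K\ge L+\ell+6+S/B^2$. A *cycle* has $2K$ periods, with local indices $k=-K+1,\dots,K$. Its base level is $M$ for even $k$ and $H$ for odd $k$, except that $b_{\pm\ell}=B$ when $\ell$ is odd. The period before the cycle has level $H$, so cycles can be concatenated.

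Let $r=3$ if $\ell=3$ and $r=2$ otherwise. The base path descends from $k=1$ to $k=r$ and then rises. We single out two departures from it.

- *Detour 1* is offline on $I_1=\{-\ell+1,\dots,0\}$ and has $\xi_k=d$ for $1\le k\le r$. Its *window* is $\{-\ell+1,\dots,r\}$. The steps into and out of this window both have $\sigma=1$.
- *Detour 2* has $\xi_k=d$ for $-r\le k\le-1$ and is offline on $I_2=\{0,\dots,\ell-1\}$. Its window is $\{-r,\dots,\ell-1\}$. The steps into and out of this window both have $\sigma=-1$.

Put

$$\Gamma=\sum_{k=0}^{\ell-1}b_k^2+S+rd^2,\qquad m=\frac{\Gamma}{2(M+d-V)} .$$

By (3), $m\ge V^2/(2\overline C)\ge6d$. The *ideal cost* of a cycle is

$$\Phi_0=\sum_k(\xi_k^2+Sv_k)+2m(\xi_0-\xi_1)+2m(\xi_0-\xi_{-1}).\tag{8}$$

It is zero on the base path and on both detours. A schedule is *regular* in a cycle if its set of offline periods there is $\emptyset$, $I_1$ or $I_2$.

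**Proposition 3** *Every feasible schedule has $\Phi_0\ge0$, and $\Phi_0\ge B^2/2$ if it is not regular. If its offline set is $I_1$, then*

$$\sum_{k=1}^r\xi_k^2-2m\xi_1\ \ge\ rd^2-2md+2d\sum_{k=1}^r|\xi_k-d|.\tag{9}$$

*If its offline set is $I_2$, the same holds with $\xi_{-k}$ in place of $\xi_k$.*

*Proof:* See E-companion B.1. ∎

**Example 1** *Let $\overline C=10$, $\underline C=2$, $V=3$, $L=\ell=2$, $S=0$ and $d=0.05$. Then $m=147.31/8$. For $k=-2,\dots,2$, the three schedules with ideal cost zero have outputs*

$$(6.95,\,9.95,\,6.95,\,9.95,\,6.95),\qquad(6.95,\,0,\,0,\,10,\,7),\qquad(7,\,10,\,0,\,0,\,6.95).$$

### 4.2 Moves between Lanes

A detour forgets the lane in which it began, so it can carry the generator from one end of the lane set to the other. A *move* consists of lane sets $P,P'$ and switches $\chi_1,\chi_2\in\{0,1\}$. It *allows* the following transitions:

$$i\to i\ \ (i\in P\cap P'),\qquad \min P\to\max P'\ \text{ if }\chi_1=1,\qquad \max P\to\min P'\ \text{ if }\chi_2=1.\tag{10}$$

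Section 5 realizes one move in each cycle. We first show that moves can express a general game.

A *relay game* has $w$ states, a start state, and a scenario tree with $n$ stages below its root. Each non-root node $\nu$ carries a set $\mathcal R_\nu$ of at most $\mu$ ordered pairs of states, where $\mu\ge1$. When nature reveals $\nu$, the player moves a token from its current state $i$ to a state $j$ with $(i,j)\in\mathcal R_\nu$. The player loses if he fails to do so, and wins after completing all stages. The game is *winning* if some policy wins surely. It is *losing* if every policy loses with probability at least $1/2$.

**Proposition 4** *Let $2w$ lanes be labelled, in any order, by an old and a new copy of each state. For every set $\mathcal R$ of at most $\mu$ pairs, we can construct $8w\mu$ consecutive moves and a labelling of the final $2w$ lanes with the following property. Allowed transitions lead from old $i$ exactly to the lanes new $j$ with $(i,j)\in\mathcal R$. Each move extends the range of the lanes by at most one on each side.*

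*Proof:* See E-companion B.2. ∎

## 5 Shaping the Multi-period Cost

Given a relay game, let $N=8w\mu n$. We build a *block* of $4KN+1$ periods.

**Lanes.** Label the lanes $1,\dots,2w$ as in Proposition 4. The block begins with an opening period at level $H$, whose only lane is the old copy of the start state. The main line then branches as the game tree does. Each game node $\nu$ is replaced by the $8w\mu$ cycles for $\mathcal R_\nu$, after which the names old and new are exchanged. A cycle for the move $(P,P',\chi_1,\chi_2)$ has lanes $P$ for $k\le0$ and $P'$ for $k\ge1$. All lanes lie in $[-2N,2N]$.

**Targets.** Along each game scenario we apply Proposition 2. We choose the $\theta_t$ so that the terms (7) add up to $\sum_t\alpha_t+\Phi$, where

$$\Phi=\sum_t\big(D_t(\xi_t)+Sv_t+\psi_t\big)+\lambda\sum_{\text{steps}}\sigma_t(\xi_{t-1}-\xi_t)+\sum_{\text{cycles}}\big(2m_1(\xi_0-\xi_1)+2m_2(\xi_0-\xi_{-1})\big).\tag{11}$$

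The last sum uses local indices, and each cycle has its own $m_1,m_2$. By (4), the middle sum charges $\lambda|\xi_t-\xi_{t-1}|$ between online periods.

To choose $m_1,m_2$, let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the deviations just before and just after a detour's window. The *detour cost* is the sum of the terms of (11) that involve a period of the window. For detours 1 and 2 it equals $\Lambda_1+\lambda(\xi_{\rm in}-\xi_{\rm out})$ and $\Lambda_2+\lambda(\xi_{\rm out}-\xi_{\rm in})$, where

$$\Lambda_1=\Gamma+2Vm_2-2(M+d)m_1+e_1,\qquad\Lambda_2=\Gamma+2Vm_1-2(M+d)m_2+e_2 .$$

The states inside a window are determined by the detour, because $K\ge L+\ell+6$. Hence $e_1,e_2$ are fixed numbers of size $O(N^2s)$ that do not depend on $m_1,m_2$. Since $M+d>V$, we can solve

$$\Lambda_1=\delta(\max P'-\min P+1-\chi_1),\qquad\Lambda_2=\delta(\max P-\min P'+1-\chi_2),$$

and the solution satisfies $m_1,m_2=m+O(N^2s)$. From lane $i\in P$ to lane $j\in P'$, the two detour costs are then

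$$\delta\big[(i-\min P)+(\max P'-j)+1-\chi_1\big],\qquad\delta\big[(\max P-i)+(j-\min P')+1-\chi_2\big].\tag{12}$$

Each bracket is a nonnegative integer. It is zero exactly for the corresponding transition in (10).

**Tail.** The main line ends with $2KN$ periods that have a common target $z$. Let $\omega\ge1/2$ be the probability of reaching them, given the game scenario. Define $z$ by

$$\sum_t\alpha_t+2KN\omega\big(\overline C^{\,2}-2z\overline C\big)=-c_1N.\tag{13}$$

For a large rational constant $c_1$ we have $Z\le z=O(1)$, so $\overline C$ is the cheapest output in each tail period. The side branches also run to the end of the block.

All data at a node depend only on the game nodes revealed so far. We have therefore defined a scenario tree.

**Proposition 5** *Fix a game scenario.*

*(a) Every sequence of allowed transitions from the opening lane is realized, cycle by cycle, by a feasible main-line schedule with $\Phi\le\delta/8$.*

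*(b) Every feasible main-line schedule, from any state before the block, has $\Phi\ge-\delta/8$. If $\Phi<7\delta/8$, then the lanes nearest to $\xi/s$ at the ends of the cycles form a sequence of allowed transitions from the opening lane.*

*Proof:* See E-companion C.1. ∎

**Theorem 1** *Fix a generator satisfying Assumption 1. Let $J$ relay games with parameters $w,\mu,n$ be given, let $N=8w\mu n$, and let $T\ge J(4KN+1)$. There is a $T$-period scenario tree, with prices in a bounded interval depending only on the generator, such that*

$$\mathrm{OPT}\ge\Pi-J\delta/8\ \text{ if all the games are winning},\qquad \mathrm{OPT}\le\Pi-3J\delta/8\ \text{ if all are losing}.$$

*Here $\delta=c_0^5N^{-25}$, and $\Pi$ depends only on the generator and on $N,J,T$. The answer to a query is determined by the data along one path of one game and at the children of its last node. For a rational generator and rational probabilities, it is computable from these data in time polynomial in their size and in $T$.*

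*Proof:* Concatenate the $J$ blocks independently, and give any remaining periods target $Z$. Let $-\Pi$ be $-c_1NJ$ plus the cost of running at $\overline C$ in those remaining periods. We include the last term of (2) at the end of every block. This can only lower the cost, and it has no effect on a schedule that ends each block online.

Suppose that all games are winning. By Proposition 4, a winning policy gives allowed transitions, chosen when the game node is revealed. Follow them as in Proposition 5(a), run at $\overline C$ in the tail, and continue optimally in side branches. This policy is nonanticipative. Each block ends at $\overline C$, from which the next opening lane can be reached. By (13), each block has expected cost at most $-c_1N+\delta/8$.

Suppose that all games are losing. Take any policy for the generator, and condition on the history before a block. The main-line decisions through the cycles of a game node are determined by that node. Reading the label of the nearest lane at the end of those cycles therefore defines a policy for the game. On each scenario where this policy loses, Propositions 4 and 5(b) give $\Phi\ge7\delta/8$. On the other scenarios $\Phi\ge-\delta/8$. The block thus has expected cost at least $-c_1N+3\delta/8$.

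All steps of the construction are explicit except the evaluation of $e_1,e_2$. This requires optimal side-branch costs, each of which is the minimum of a constant number of convex quadratic programs of constant size. ∎

## 6 Lower Bounds

### 6.1 Results for Sampled Price Models

We use a game in which a secret vector is masked again and again down the tree. Let $k\ge4$, $Q=2^k$ and $h=\lfloor Q/(4k)\rfloor$. Nature draws $hk$ vectors of $\mathbb F_2^k$, in $h$ groups of $k$. Each vector is uniform outside the span of the earlier vectors in its group, so each group is a basis.

Every sequence $\nu$ of fewer than $hk$ draws has a fixed bit $\beta_\nu$. Starting from a root secret $\mathbf s_\emptyset$, define

$$\mathbf s_{\nu\mathbf r}=\mathbf s_\nu+\beta_\nu\mathbf r .$$

The states are the pairs $(\mathbf a,\beta)\in\mathbb F_2^k\times\mathbb F_2$, and the start state is $(\mathbf 0,0)$. The first stage lets the player choose $\beta$. A stage that reveals $\mathbf r$ allows $(\mathbf a,\beta)\to(\mathbf a+\beta\mathbf r,\beta')$ for both values of $\beta'$. After a complete sequence $\nu$, a last stage lets the token stay in place if $\mathbf a=\mathbf s_\nu$ and allows nothing else. Thus $w=2Q$, $\mu=4Q$ and $n=hk+2\le Q$.

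**Lemma 1** *(a) For every choice of the bits, the game is winning if $\mathbf s_\emptyset=\mathbf 0$ and losing otherwise.*

*(b) Let the bits be independent and uniform. For any set of fewer than $2^h$ complete sequences, the joint law of their secrets does not depend on $\mathbf s_\emptyset$.*

*Proof:* See E-companion D.1. ∎

**Theorem 2** *Fix a generator satisfying Assumption 1, and consider $T$-period trees with prices in the interval of Theorem 1. Suppose that a randomized algorithm estimates $\mathrm{OPT}$ within $\varepsilon$ with probability at least $2/3$ on every such tree. For all large $T$, its worst-case number of queries is at least*

*(a) $2^{\Omega(T^{1/3}/\log T)}$ if $\varepsilon=T^{-26}$;*

*(b) $2^{T^{\gamma/100}}$ if $\varepsilon=T^{1-\gamma}$ for a fixed $\gamma\in(0,1]$.*

*The same bounds hold for an online scheduler that observes the realized nodes, makes queries, and earns at least $\mathrm{OPT}-\varepsilon$ in expectation on every such tree.*

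*Proof:* Apply Theorem 1 to $J=\lfloor T/(4KN+1)\rfloor$ copies of the game, with a common root secret and independent uniform bits. We compare the root secret $\mathbf 0$ with a fixed nonzero one. Since $N\le64Q^3$, Lemma 1(a) separates the optimal values in the two cases by a known gap of width

$$J\delta/4=\Omega(TQ^{-78}),$$

provided that $J\ge1$.

A query depends on the hidden data only through the secret of at most one complete sequence in one copy. Fix the coins of an algorithm that makes fewer than $2^h$ queries, and give it these secrets. Each possible transcript is then the event that a specified set of fewer than $2^h$ sequences has specified secrets. By Lemma 1(b) and the independence of the copies, this event has the same probability in both cases. Hence no such algorithm can identify the case with probability $2/3$.

For (a), take a power of two $Q=\Theta(T^{1/3})$ with $J\ge1$. The gap is $\Omega(T^{-25})$. For (b), take $Q=\Theta(T^{\gamma/80})$. The gap is $\Omega(T^{1-78\gamma/80})$. In both cases it exceeds $4\varepsilon$ for large $T$, and $h=\Omega(Q/\log Q)$.

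Finally, the profit on any scenario is $O(T)$ in absolute value. Averaging $O(1+T^2/\varepsilon^2)$ simulated runs of a scheduler estimates $\mathrm{OPT}$ within $2\varepsilon$ with probability at least $2/3$. Each run needs at most $T$ queries besides the scheduler's own. This polynomial overhead is absorbed by both bounds. ∎

**Remark 1** *The construction does not rely on information other than prices. Adding arbitrarily small amounts to the prices, according to each node's index among its siblings, makes the price history determine the node and preserves the gap.*

### 6.2 Results for Known Price Models

A tree is *succinct* if $T$ is given in unary and a Boolean circuit answers the queries.

We use the following form of the interactive proof for quantified Boolean formulas [14, 16]. Suppose that the formula has $n_0$ variables and that its matrix is a CNF in which each variable occurs at most five times. Over a prime field $\mathbb F_p$, the protocol has $\rho=O(n_0^2)$ rounds, and the verifier holds one claimed value, initially $1$. In each round:

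- the prover sends a univariate polynomial of degree at most five;
- the verifier performs a polynomial-time test on this polynomial, the claim and the earlier coins;
- a uniform public coin in $\mathbb F_p$ is drawn, and the new claim is the value of the polynomial at that coin.

At the end, the claim is compared with a polynomial-time function of the coins. If the formula is true, some prover passes surely. If it is false, every prover passes with probability at most $5\rho/p$.

**Theorem 3** *Fix a generator with rational data satisfying Assumption 1, and fix $\gamma\in(0,1]$. Approximating $\mathrm{OPT}$ within $T^{1-\gamma}$ on succinct trees is PSPACE-hard, even when the prices lie in a fixed bounded interval.*

*Proof:* Deciding quantified Boolean formulas with a CNF matrix is PSPACE-complete [9]. We can impose the bound of five occurrences: replace the occurrences of each variable by innermost existential copies, linked to it by a chain of equivalences.

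Choose a prime $p$ between $10\rho$ and $20\rho$. The protocol is a relay game whose states are the $p$ claims and the $p^6$ polynomials. Its tree records the coins, and its sets $\mathcal R_\nu$ can be listed in polynomial time. It is winning if the formula is true and losing otherwise.

Apply Theorem 1 to $J=N^{\lceil27/\gamma\rceil}$ copies, with $T=J(4KN+1)$. The tree is succinct, and its circuit can be built in polynomial time. Since $T^\gamma\ge N^{27}$, the gap is $\Omega(TN^{-26})=\Omega(NT^{1-\gamma})$. This exceeds $2T^{1-\gamma}$ for all large formulas. ∎

**Corollary 1** *Theorems 2(b) and 3 remain true for the mixed-integer linear model obtained by interpolating $f$ on at least $T^\gamma$ equal segments of $[\underline C,\overline C]$.*

*Proof:* Interpolation changes the profit of every schedule by $O(T^{1-2\gamma})$. This is negligible compared with the gaps in both proofs. ∎

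## 7 Conclusions

In this paper, we showed that prices can make one fixed generator play an arbitrary relay game. Under Assumption 1, no method solves the self-scheduling problem for arbitrary correlated prices with a number of samples that is polynomial, or even quasi-polynomial, in the horizon and the inverse accuracy. Such a guarantee requires a restriction on the price process.

These are worst-case results, and we have not optimized their exponents. They do not exclude efficient methods at a fixed per-period accuracy. The cases $\ell=1$ and $\overline C-\underline C\le2V$ are not covered. Neither are costs with a fixed number of linear segments, because the wells of Section 3 use the curvature of $f$.

---

# E-Companion

## Appendix A Proofs for the One-period Cost

### A.1 Proof for Proposition 1

*Proof:* From any state, the generator can be offline in periods $\bar k+1,\dots,\bar k+\ell$ of the branch and run at $\overline C$ afterwards. The first $\bar k$ periods and one shut-down cost $O(1)$ in absolute value. Being online under target $-Z$ costs at least $2Z\underline C$. For large $Z$, every optimal continuation therefore has this ending, and $R=O(1)$.

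For the Lipschitz bound, take an optimal schedule $(x_k)$ from output $x_0$, and another online output $x_0'$. Keep the same statuses. Until the first shut-down, let $x_k'$ be the point of $[x'_{k-1}-V,x'_{k-1}+V]$ nearest to $x_k$, and afterwards let $x_k'=x_k$. This schedule is feasible, and $|x_k'-x_k|\le|x_0'-x_0|$. Only the first $\bar k$ periods change, so the cost changes by $O(|x_0'-x_0|)$.

Now let the generator be online with $|\xi|\le d$. It must shut down at least once, and we include one charge $S$ in $g$. Up to constants, period $k\le\bar k$ costs

$$\xi_k^2-M\xi_k\ \text{ at }H,\qquad\xi_k^2+M\xi_k\ \text{ at }M\text{ from above},\qquad\xi_k^2\ \text{ at }M\text{ from below}.$$

Let $E$ be the sum of these terms minus $\zeta x_{\bar k}$.

*Upper bound.* Keeping $\xi_k=\xi$ through period $\bar k$ gives

$$E=M(\xi-\zeta)-\tau M\xi+O(\xi^2+\zeta^2).$$

Keeping $\xi_k=\xi$ through period $\bar k-1$ and then shutting down gives $E=-\tau M\xi+O(\xi^2)$. Both schedules are feasible, since $\bar k-1\ge L$.

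*Lower bound.* There are three cases.

(i) The generator is online through period $\bar k$. Pair each $H$-period with the next period. By (4), the linear terms of each pair have a nonnegative sum. An unpaired linear term remains only if $\tau=0$, and it is $M\xi_1\ge M\xi$. Hence

$$E\ge(1-\tau)M\xi+\xi_{\bar k}^2-\zeta(M+\xi_{\bar k})\ge M(\xi-\zeta)-\tau M\xi-\zeta^2/4 .$$

(ii) The first offline period is $\bar k$, which then contributes zero. Pair each earlier $M$-period entered from above with the next period. Again the linear terms of each pair have a nonnegative sum. An unpaired linear term remains only if $\tau=1$. It belongs to the first $H$-period, and it is at least $-M\xi$ because $\xi_k$ cannot increase while the base path rises. Hence $E\ge-\tau M\xi$.

(iii) The first offline period is earlier than $\bar k$. Since $\ell\ge2$, some $H$-period is offline. Use the pairs of case (i). A pair with an online $H$-period contributes at least $-Md$, because $\xi_k\le d$ at level $H$. A pair with an offline $H$-period contributes at least $H^2+MH-M^2/4$. The unpaired period, if any, contributes at least $-M^2/4$. By (3),

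$$E\ge H^2-(\bar k+1)\overline Cd\ge Md\ge-\tau M\xi .$$

Together with the upper bound, these cases give $R=O(\xi^2+\zeta^2)$. ∎

### A.2 Proof for Proposition 2

*Proof:* Let $i_1<i_2<\cdots$ be the lanes of period $t$, and put

$$\zeta_j=s(i_j+i_{j+1})/2,\qquad p_{tj}=2s(i_{j+1}-i_j)/M.$$

The function $D_t(\xi)-\xi^2=\min_j(s^2i_j^2-2si_j\xi)$ is concave and piecewise linear. Its slope drops by $Mp_{tj}$ at $\zeta_j$. Thus

$$\sum_jp_{tj}M\min\{0,\xi-\zeta_j\}=D_t(\xi)-\xi^2+\text{an affine function},$$

where the affine function has coefficients $O(Ns)$.

Let $\omega_t$ be the probability of reaching period $t$ on the main line. After period $t$, enter the side branch with parameter $\zeta_j$ with conditional probability $p_{tj}/\omega_t$. Since $\sum_jp_{tj}=O(Ns)$, we have $1-\omega_t=O(N^2s)$ throughout. For small $c_0$, this gives $\omega_t\ge1/2$, and also $|\zeta_j|\le2Ns\le d$.

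Period $t$ contributes $\omega_t(x_t^2-2z_tx_t+Sv_t)$, and each side branch contributes $p_{tj}$ times (5). Their sum is $D_t(\xi_t)+Sv_t+\psi_t$ plus an affine function of $\xi_t$, where

$$\psi_t=(\omega_t-1)(\xi_t^2+Sv_t)+\sum_jp_{tj}R_j .$$

The slope of this affine function is $2\omega_t(b_t-z_t)$ plus an $O(Ns)$ term that does not depend on $z_t$. A target $z_t=O(1)$ therefore makes it equal to $\theta_t$. The constant term is $O(1)$, because each $g$ is $O(N)$. Properties (a) and (b) follow from these formulas and Proposition 1. ∎

## Appendix B Proofs for the One-cycle Cost

### B.1 Proof for Proposition 3

*Proof:* If periods $1,\dots,r$ are online, then $\xi_1\le d$, and $\xi_k\ge\xi_1$ by (4). Using $\xi_k^2\ge d^2+2d(\xi_k-d)$, we obtain

$$\sum_{k=1}^r\xi_k^2-2m\xi_1-(rd^2-2md)\ \ge\ 2d\sum_{k=1}^r(\xi_k-\xi_1)+2(m-rd)(d-\xi_1).$$

Since $m\ge2rd$, the right side is at least $2d\sum_k|\xi_k-d|$. This proves (9), and reversing time proves its mirror image.

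Let $\mathcal O$ be the set of offline periods in the cycle. Each of them has $\xi_k^2\ge B^2$. There are four cases.

(i) $0\notin\mathcal O$. Then $\xi_{\pm1}\le\xi_0$. This follows from (4) for an online neighbour, and from $-H<-M<\xi_0$ for an offline one. Hence $\Phi_0\ge|\mathcal O|B^2$.

(ii) $-1,0,1\in\mathcal O$. The last two terms of (8) add up to $4mV>0$, so $\Phi_0\ge B^2$.

(iii) $0\in\mathcal O$ and $1\notin\mathcal O$. The minimum-down time gives $I_1\subseteq\mathcal O$, and in particular $-1\in\mathcal O$. By the definition of $m$,

$$\Phi_0=\Big[\sum_{k=1}^r\xi_k^2-2m\xi_1-rd^2+2md\Big]+\sum_{k\notin\{-\ell+1,\dots,r\}}\xi_k^2+S\Big(\sum_kv_k-1\Big).$$

If $\mathcal O=I_1$, this is nonnegative by (9). Otherwise, $\xi_1\le d$ gives

$$\Phi_0\ge|\mathcal O\setminus I_1|\,B^2-3d^2+S\Big(\sum_kv_k-1\Big).$$

If the cycle contains a shut-down, this is at least $B^2-3d^2\ge B^2/2$. If it does not, all periods $k\le0$ are offline. Then $|\mathcal O\setminus I_1|B^2\ge(K-\ell)B^2\ge S+B^2$, and the same bound holds.

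(iv) $0,1\in\mathcal O$ and $-1\notin\mathcal O$. There is a shut-down at $0$, so $I_2\subseteq\mathcal O$. The argument of (iii) applies with time reversed. ∎

### B.2 Proof for Proposition 4

*Proof:* List the lanes in increasing order. Let $P^{\rm r}$ be obtained from $P$ by replacing $\min P$ with $\max P+1$. Let $P^{\rm e}$ be obtained by replacing $\min P$ with $\max P+1$ and $\max P$ with $\min P-1$. Each replacement inherits the label of the lane that it replaces. We use five moves.

| Move | $P'$ | $(\chi_1,\chi_2)$ | Effect |
|---|---|---|---|
| wait | $P$ | $(0,0)$ | None. |
| link | $P$ | $(1,0)$ | A token in the first lane may stay or pass to the last lane. |
| rotate | $P^{\rm r}$ | $(1,0)$ | The first label becomes the last, and a token follows it. |
| clear | $P^{\rm r}$ | $(0,0)$ | The first label becomes the last, and a token there has no allowed transition. |
| exchange | $P^{\rm e}$ | $(1,1)$ | The first and last labels change places, and a token follows its label. |

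An exchange followed by a rotation keeps the last label in place and rotates all the others.

For each $(i,j)\in\mathcal R$, rotate until new $j$ is last. Then repeat an exchange and a rotation until old $i$ is first, and apply a link. This takes at most $6w$ moves. After all pairs are handled, make one pass of $2w$ moves that clears the old labels and rotates the new ones.

Links lead only from old labels to new ones. A token that starts in old $i$ therefore survives exactly by using a link to some new $j$ with $(i,j)\in\mathcal R$. We have used at most $6w\mu+2w\le8w\mu$ moves, and we fill the remainder with waits. ∎

## Appendix C Proofs for the Multi-period Cost

### C.1 Proof for Proposition 5

*Proof:* By (6), both $N^5s^3$ and $N\lambda^2$ are at most $c_0\delta$. We take $c_0$ small enough for all the comparisons below.

*(a)* For a transition $i\to i$, keep $\xi=is$ throughout the cycle. For either of the other transitions in (10), stay in the initial lane until the window, take the corresponding detour, and then stay in the final lane.

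Every online deviation has absolute value at most $d$, so the output bounds hold. Between consecutive online periods, the deviation changes in only two places. It falls from $d$ on the rising step that leaves detour 1, and it rises to $d$ on the falling step that enters detour 2. Both changes satisfy (4), because $d\le V$. Each offline interval has length $\ell$, and at least $K-\ell\ge L$ online periods precede each shut-down. The schedule is therefore feasible.

Each detour used has cost zero by (12). All other terms of (11) vanish, except for the $\psi_t$. Each of these is $O(N^4s^3)$ by Proposition 2(b). Hence $\Phi=O(N^5s^3)\le\delta/8$.

*(b)* By Proposition 2(a) and $m_1,m_2=m+O(N^2s)$,

$$\Phi\ge\xi_{\rm open}^2+\sum_{\text{cycles}}\Phi_0-O(N^3s).$$

If the opening period is offline or some cycle is not regular, Proposition 3 gives $\Phi\ge B^2/2-O(N^3s)\ge\delta$, and there is nothing more to prove.

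Assume now that the opening period is online and that all cycles are regular. In a cycle with offline set $I_1$ or $I_2$, set aside the corresponding window. Call all remaining periods *ordinary*. They are online, and they include the opening period and the last period of each cycle. For an ordinary period $t$, let $i_t$ be a lane nearest to $\xi_t/s$, and put $\Delta_t=|\xi_t-i_ts|$, so that $D_t(\xi_t)=\Delta_t^2$. We bound the terms of (11) in three groups.

*Ordinary periods.* We claim that

$$D_t(\xi_t)+\psi_t\ge\tfrac12\Delta_t^2-O(N^4s^3).$$

If $|\xi_t|\le d$, this follows from Proposition 2(b) and $\xi_t^2\le2\Delta_t^2+8N^2s^2$. If $|\xi_t|>d$, then $\Delta_t\ge d/2$, and it follows from Proposition 2(a).

*Steps between ordinary periods.* By (4), such a step contributes

$$\lambda|\xi_t-\xi_{t-1}|\ge\delta|i_t-i_{t-1}|-\lambda(\Delta_t+\Delta_{t-1}).$$

In a cycle with no offline period, the terms with $m_1,m_2$ are nonnegative by (4), and we drop them.

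*Windows.* Consider the offline set $I_1$. As a function of $\xi_1,\dots,\xi_r$, the terms that involve the window equal $\sum_{k=1}^r\xi_k^2-2m\xi_1$ plus a function that is $O(N^2s)$-Lipschitz in each variable. This Lipschitz constant is less than $2d$. By (9), the terms are at least their value at $\xi_1=\dots=\xi_r=d$, which is the detour cost. The case $I_2$ is symmetric. A window therefore contributes at least its expression in (12), evaluated at $i_{\rm in}$ and $i_{\rm out}$, minus $\lambda(\Delta_{\rm in}+\Delta_{\rm out})$.

Each $\lambda\Delta_t$ has been subtracted at most twice, and $\tfrac12\Delta_t^2-2\lambda\Delta_t\ge-2\lambda^2$. Adding the three groups gives

$$\Phi\ge\delta Y-O(N^5s^3+N\lambda^2)\ge\delta Y-\delta/8 .$$

Here $Y$ is the sum of the numbers $|i_t-i_{t-1}|$ and of the brackets in (12) that occur. It is a nonnegative integer, so $\Phi\ge-\delta/8$.

If $\Phi<7\delta/8$, then $Y=0$. In a cycle without a window, the lane is then constant and lies in $P\cap P'$. In a cycle with a window, the lane is constant on each side of it and the bracket vanishes. In both cases the transition is allowed by (10). The sequence starts in the opening lane, since the opening period has no other. ∎

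## Appendix D Proofs for the Lower Bounds

### D.1 Proof for Lemma 1

*Proof:* *(a)* If $\mathbf s_\emptyset=\mathbf 0$, choosing $\beta=\beta_\nu$ after each history $\nu$ keeps $\mathbf a=\mathbf s_\nu$ and wins surely.

Otherwise, $\mathbf a-\mathbf s_\nu$ is initially nonzero. Under legal play, a draw $\mathbf r$ changes it by $\mathbf 0$ or $\mathbf r$. It can therefore first become zero only if $\mathbf r$ equals its current value. Given the past, $\mathbf r$ is uniform on at least $Q/2$ vectors. Hence the probability of winning is at most $2hk/Q\le1/2$.

*(b)* Consider a node at a boundary between groups, with $j$ groups remaining. We prove by induction on $j$ that, for any set of fewer than $2^j$ complete sequences below this node, the conditional law of their secrets given the node's secret does not depend on that secret. For $j=0$ the set is empty.

For $j\ge1$, partition the set according to the node reached after the next group. At most one of these nodes has $2^{j-1}$ or more of the sequences below it. Call that node heavy, if it exists.

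Condition on all the bits used within this group. The parts are then independent, because they use disjoint sets of later bits. By induction, the law of each part that is not heavy does not depend on the conditioning or on the starting secret. The law of the heavy part depends only on the secret at the heavy node.

That secret is the starting secret plus $\sum_{i=1}^k\beta_i\mathbf r_i$. Here $\mathbf r_1,\dots,\mathbf r_k$ is a fixed basis, and the $\beta_i$ are the independent uniform bits along the path to the heavy node. The secret is therefore uniform, whatever the starting secret is. This completes the induction, and $j=h$ gives the claim. ∎
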